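# A Short Proof of Universality for Learned Monotone Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection step of monotone optimisation can be learned through a scalar function, the *radial inverse* of a constraint. Rashwan, Briggs, Budd and Kreusser (2026) designed *Homogeneous–Monotone Radial Inverse (HM-RI)* networks for this task and proved that they approximate every finite, continuous radial inverse. Their proof invokes the universal approximation theorem for monotone min–max networks, then tracks uniform errors through the gates and two stages of smoothing. We give a shorter, self-contained proof of the full statement. Because the target and the smoothed network are both monotone, it suffices to meet two strict inequalities at the corners of each box of a partition. An explicit network with two units per gate meets them, and finitely many strict inequalities survive a pointwise limit. We also give short proofs of the accompanying characterisation and error propagation results.

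## 1 Introduction

Optimisation problems with increasing objectives and constraints can be solved globally by polyblock outer approximation (Tuy, 2000). The method repeatedly rescales a point until it reaches the boundary of a constraint set. For constraints known only from data, Rashwan et al. (2026) propose learning the scaling factor, which they call the radial inverse. Their HM-RI architecture builds on monotone min–max networks (Sill, 1997) and their smooth counterparts (Igel, 2024).

Our subject is the universal approximation theorem for this architecture (Rashwan et al., 2026, Proposition 4). We know of no proof other than the original one. It places a grid on the space of points, uses Sill's theorem to fit the dependence on the constraint level at each grid point, and bounds the effect of smoothing uniformly.

Our starting point is that smoothing preserves monotonicity, so the *smoothed* network is controlled on a box by its values at two opposite corners. Nothing needs to be estimated between the corners. Each gate then only has to take one prescribed value above a threshold and be large at finitely many levels below it. One constant unit and one steep unit achieve this.

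The ingredients have precedents. Trapping a monotone function between its values at partition points is the classical route from pointwise to uniform convergence (Buchanan and Hildebrandt, 1908), and Mikulincer and Reichman (2022) use it for monotone threshold networks. Combining a constant unit with steep units comes from Sill's construction. We keep from Rashwan et al. the features $\max_i x_i/v_i$ and the inequality comparing them with the target. Such features belong to the duality theory of increasing homogeneous functions (Rubinov and Glover, 1998); for the additive analogue, see Akian et al. (2016, Proposition 4.4). What we add is an arrangement of these ideas that removes the external theorem and the error bookkeeping. None of the cited results is assumed in our proofs.

### 1.1 Contributions

- We prove universal approximation for HM-RI networks at full strength (Proposition 1). The bound holds on the closed orthant, needs no Lipschitz assumption, and is met by one set of weights at every sufficiently large sharpness. The same argument covers strictly positive weights.

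- We condense the proof that three structural properties characterise radial inverses (Proposition 2).

- We derive the end-to-end error bound from one relative-error inequality, without estimating differences of projections (Proposition 3).

The three proofs are independent. The solver termination theorem that Rashwan et al. quote from Rashwan (2026) is not treated here.

## 2 Preliminaries

### 2.1 Radial inverse functions

**Notation.** Let $\mathbb R_+=[0,\infty)$, $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. Vectors are compared coordinatewise, and *increasing* means non-decreasing. The softplus function $\sigma(z)=\log(1+e^z)$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$. We order $\mathbb R_+^n\times\mathbb R$ by
$$
(x,y)\preceq(x',y')\quad\Longleftrightarrow\quad x\le x'\ \text{ and }\ y\ge y'.
$$

**Radial inverses.** An increasing function $g:\mathbb R_+^n\to[-\infty,\infty]$ has radial inverse
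$$
\rho_g(x,y)=\inf\{r>0: g(x/r)\le y\},\tag{2.1}
$$
where $\inf\emptyset=\infty$. We consider three properties of a map $h:\mathbb R_+^n\times\mathbb R\to[0,\infty]$.

- **(i) Homogeneity:** $h(\alpha x,y)=\alpha h(x,y)$ for $\alpha>0$.
- **(ii) Monotonicity:** $h(q)\le h(q')$ whenever $q\preceq q'$.
- **(iii) Right-continuity:** $h(x,y+\eta)\to h(x,y)$ as $\eta\downarrow0$.

Under (i), $h(0,y)$ is zero whenever it is finite.

### 2.2 HM-RI networks

**Min–max layers.** A monotone min–max layer maps $z$ to the vector with entries
$$
\min_{k\in[K]}\max_{j\in[J]}\big(w_{c,k,j}^\top z+b_{c,k,j}\big),\qquad w_{c,k,j}\ge0 .
$$
For $s\ne0$ and $a=(a_1,\dots,a_m)$, put
$$
M_s(a)=\Big(\frac1m\sum_j a_j^s\Big)^{1/s},\qquad
\operatorname{LSE}_s(a)=\frac1s\log\Big(\frac1m\sum_j e^{sa_j}\Big).
$$
The power mean $M_s$ takes non-negative arguments, and is zero if $s<0$ and some $a_j=0$. At *sharpness* $p>0$, a bias-free layer uses $M_p$ and $M_{-p}$ in place of max and min. A biased layer uses $\operatorname{LSE}_p$ and $\operatorname{LSE}_{-p}$.

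**The model.** Let $\psi:\mathbb R_+^n\to\mathbb R_+^C$ be a stack of bias-free layers and $\chi:\mathbb R\to\mathbb R^C$ a stack of biased layers, all at sharpness $p$. The HM-RI model is
$$
\phi_p=M_{-p}(\xi_1,\dots,\xi_C),\qquad \xi_c(x,y)=\sigma\big(-\chi(y)_c\big)\,\psi(x)_c .\tag{2.2}
$$
The first factor of $\xi_c$ is its *gate*. We write $\phi_\infty$ for the *hard* model, which has the same weights and biases but uses exact minima and maxima throughout.

**Basic properties.** Both smoothings are increasing, and power means are homogeneous. Hence every $\phi_p$ satisfies (i) and (ii). Moreover,
$$
\phi_p(q)\to\phi_\infty(q)\quad\text{as }p\to\infty,\ \text{ for each fixed }q.\tag{2.3}
$$
Indeed, an average of $m$ non-negative numbers lies between the largest of them and $1/m$ times the largest. So $M_{\pm p}$ is within a factor $m^{1/p}$ of the extremum it replaces, and $\operatorname{LSE}_{\pm p}$ is within $(\log m)/p$ of it. These bounds hold for all arguments, so the limit passes through the finitely many continuous operations in (2.2).

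## 3 Approximating radial inverses using corner values

### 3.1 Universal approximation

The following is our main result.

**Proposition 1 (Universal approximation).** *Let $\varepsilon>0$ and $y_0\le y_1$. Suppose that $\rho:\mathbb R_+^n\times\mathbb R\to\mathbb R_+$ satisfies (i) and (ii) and is continuous on $\mathbb R_+^n\times[y_0,y_1]$. Then some HM-RI model, with weights and biases independent of $p$, satisfies*
$$
|\phi_p(x,y)-\rho(x,y)|\le\varepsilon\|x\|_\infty\qquad\text{for all }x\in\mathbb R_+^n,\ y\in[y_0,y_1]
$$
*at every sufficiently large $p$. Each stack can be a single layer, with $n$ units per output of $\psi$ and two per output of $\chi$.*

Since $\|x\|_\infty\le\|x\|_1$, this contains Proposition 4 of Rashwan et al. (2026). The proof is in Appendix A.1. It cuts $[0,1]^n\times[y_0,y_1]$ into small boxes and uses the hard model
$$
\phi_\infty(x,y)=\min_{c\in[C]}\ \sigma\big(b_c+L(t_c-y)^+\big)\max_{i\in[n]}\frac{x_i}{v_{c,i}} .
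$$
Here $(v_c,t_c)$ is the $\preceq$-greatest corner of box $c$, the height $\sigma(b_c)$ is slightly above $\rho(v_c,t_c)$, and $L$ is large.

**Comparison with the earlier proof.** Three steps of the original argument are no longer needed.

1. *Fitting the gates.* There, each gate approximates a whole function $y\mapsto\rho(v,y)$, by appeal to an earlier universality theorem. Here each gate is an explicit two-unit formula.
2. *Controlling amplification.* On a grid of mesh $\delta$ the features reach $1/\delta$, so the original gates must be accurate to $\varepsilon\delta/4$. Here gates are only bounded from below away from their own corner, so large features do no harm.
3. *Smoothing uniformly.* The original proof bounds the smoothing error of the two stacks uniformly, then bounds the partly smoothed model in order to smooth the outer minimum. Here we use only the pointwise limit (2.3), at finitely many points.

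In exchange, our components are indexed by boxes in $(x,y)$ instead of grid points in $x$. The model therefore has more components, each with a smaller gate.

### 3.2 From radial inverse functions to constraints

The next statement combines Propositions 1 and 3 of Rashwan et al. (2026). It shows that the maps satisfying (i)–(iii), which include all HM-RI models, are exactly those that come from monotone constraints.

**Proposition 2 (Characterisation).** *A map $h:\mathbb R_+^n\times\mathbb R\to[0,\infty]$ equals $\rho_g$ for some increasing $g:\mathbb R_+^n\to[-\infty,\infty]$ if and only if it satisfies (i)–(iii).*

The proof in Appendix A.2 recovers $g$ by the same formula as theirs, and avoids their three-case argument for right-continuity. Appendix A.3 treats the effect of approximation error on the feasible set and the optimal value.

## 4 Conclusion

Universality of HM-RI networks reduces to two strict inequalities per box, and one explicit component per box satisfies them. The argument uses the smoothing only through homogeneity, monotonicity and the pointwise limit (2.3). It therefore applies unchanged to any other smoothing with those properties.

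## References

M. Akian, S. Gaubert and A. Hochart. Minimax representation of nonexpansive functions and application to zero-sum recursive games. arXiv:1605.04518, 2016.

H. E. Buchanan and T. H. Hildebrandt. Note on the convergence of a sequence of functions of a certain type. *Annals of Mathematics*, 9:123–126, 1908.

C. Igel. Smooth min-max monotonic networks. *International Conference on Machine Learning*, 2024. arXiv:2306.01147.

D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. *Advances in Neural Information Processing Systems*, 2022. arXiv:2207.05275.

A. Rashwan. Refined outer-approximation algorithms for monotonic optimisation. arXiv:2608.13694, 2026.

A. Rashwan, K. Briggs, C. Budd and L. Kreusser. Monotone optimisation with learned projections. arXiv:2601.20983, 2026.

A. M. Rubinov and B. M. Glover. Duality for increasing positively homogeneous functions and normal sets. *RAIRO Operations Research*, 32(2):105–123, 1998.

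J. Sill. Monotonic networks. *Advances in Neural Information Processing Systems*, 10:661–667, 1997.

H. Tuy. Monotonic optimization: problems and solution approaches. *SIAM Journal on Optimization*, 11(2):464–494, 2000.

## A Proofs

### A.1 Proof of universal approximation

**Proof of Proposition 1.** Cut $Q=[0,1]^n\times[y_0,y_1]$ along a regular grid into closed boxes $Q_1,\dots,Q_C$. Let $q_c^-$ and $q_c^+=(v_c,t_c)$ be the least and greatest points of $Q_c$ in the order $\preceq$. All coordinates of $v_c$ are positive. By uniform continuity, we may take the boxes so small that $\rho(q_c^+)<\rho(q_c^-)+\varepsilon$ for every $c$. Since $\sigma$ takes every positive value, there are $b_c\in\mathbb R$ with
$$
\rho(q_c^+)<\sigma(b_c)<\rho(q_c^-)+\varepsilon.\tag{A.1}
$$

*One component per box.* For $L>0$, take the hard layers
$$
\psi(x)_c=\max_{i\in[n]}\frac{x_i}{v_{c,i}},\qquad \chi(y)_c=\min\{-b_c,\ L(y-t_c)-b_c\}.
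$$
Their weights are non-negative, with $(K,J)=(1,n)$ and $(2,1)$ respectively. They give
$$
\xi_c(x,y)=\sigma\big(b_c+L(t_c-y)^+\big)\,\psi(x)_c,\qquad \xi_c(q_c^+)=\sigma(b_c).
$$

At any fixed point $(x,y)$, we have $\xi_c(x,y)\ge\rho(x,y)$ for all large $L$. Both sides vanish if $x=0$, so suppose $r:=\psi(x)_c>0$. If $y<t_c$, then $\xi_c(x,y)\to\infty$ as $L\to\infty$. If $y\ge t_c$, then $(x/r,y)\preceq q_c^+$, and
$$
\rho(x,y)=r\,\rho(x/r,y)\le r\,\rho(q_c^+)\le r\,\sigma(b_c)=\xi_c(x,y).
$$
Fix $L$ so large that every component is at least $\rho$ at each of $q_1^-,\dots,q_C^-$. By (A.1), the minimum $\phi_\infty$ of the components satisfies
$$
\phi_\infty(q_c^-)>\rho(q_c^+)-\varepsilon,\qquad \phi_\infty(q_c^+)<\rho(q_c^-)+\varepsilon\qquad(c\in[C]),\tag{A.2}
$$
because $\phi_\infty(q_c^-)\ge\rho(q_c^-)$ and $\phi_\infty(q_c^+)\le\sigma(b_c)$.

*From corners to boxes.* By (2.3), the finitely many strict inequalities (A.2) also hold for $\phi_p$ at every sufficiently large $p$. For such $p$ and any $q\in Q_c$, monotonicity of $\rho$ and $\phi_p$ gives
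$$
-\varepsilon<\phi_p(q_c^-)-\rho(q_c^+)\le\phi_p(q)-\rho(q)\le\phi_p(q_c^+)-\rho(q_c^-)<\varepsilon .
$$
For $x\neq0$, apply this at $q=(x/\|x\|_\infty,\,y)\in Q$ and use homogeneity. For $x=0$, the error is zero. ∎

**Remark (Positive weights and deeper stacks).** The implementation of Rashwan et al. uses strictly positive weights, several layers and a separate sharpness for each layer. The proof covers these choices. Appending layers whose units for output $c$ all copy input $c$ leaves $\phi_\infty$ unchanged. Replacing every zero weight by a small enough $\eta>0$ then preserves (A.2), since each $\phi_\infty(q_c^\pm)$ is continuous in the weights. Finally, (2.3) remains true when the sharpness parameters tend to infinity independently.

### A.2 Proof of the characterisation

**Proof of Proposition 2.**

*Sufficiency.* The set $Y_x=\{y\in\mathbb R:h(x,y)\le1\}$ is upward closed by (ii), and hence closed by (iii). It shrinks as $x$ increases. So $g(x):=\inf Y_x$ is increasing, and for real $y$ we have $g(x)\le y$ exactly when $h(x,y)\le1$. By (i),
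$$
g(x/r)\le y\iff h(x,y)\le r\qquad(r>0).
$$
Taking the infimum over such $r$ gives $\rho_g=h$.

*Necessity.* The set in (2.1) scales with $x$ and shrinks as $(x,y)$ increases in $\preceq$. This gives (i) and (ii). By (ii), the right limit in (iii) is $\ell:=\sup_{\eta>0}\rho_g(x,y+\eta)\le\rho_g(x,y)$. The set in (2.1) is upward closed, so every real $r>\ell$ satisfies $g(x/r)\le y+\eta$ for all $\eta>0$. Thus $g(x/r)\le y$ for all such $r$, and $\rho_g(x,y)\le\ell$. ∎

### A.3 Error analysis

A set $A\subseteq\mathbb R_+^n$ is *normal* if $0\le x'\le x\in A$ implies $x'\in A$. For a non-empty compact normal set, the *monotone projection* of $x\ne0$ is the largest non-negative multiple of $x$ in the set. Hausdorff distance $d_H$ and Lipschitz constants refer to $\|\cdot\|_1$. We set $|\infty-\infty|=0$ and $1/\infty=0$.

The following statement gives Proposition 6 of Rashwan et al. (2026) on taking $B=\|b\|_1$ for their bounding box $[0,b]$.

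**Proposition 3 (Error propagation).** *Let $g_1,\dots,g_m$ be increasing and $u_1,\dots,u_m$ real. Suppose that $\mathcal G=\{x\in\mathbb R_+^n:g_i(x)\le u_i\text{ for all }i\}$ is non-empty, closed and contained in $\{\|x\|_1\le B\}$, where $B>0$. Let $h_1,\dots,h_m$ satisfy (i) and (ii), with*
$$
S:=\sup_{i\in[m],\ \|x\|_1\le B}|h_i(x,u_i)-\rho_{g_i}(x,u_i)|<\epsilon<1 .
$$
*Put $h(x)=\max_i h_i(x,u_i)$. Then $\tilde{\mathcal G}=\{h\le1\}$ is a compact normal set with monotone projection $x\mapsto x/h(x)$, and*
$$
(1-S)\,\tilde{\mathcal G}\subseteq\mathcal G\subseteq(1+S)\,\tilde{\mathcal G},\qquad d_H(\mathcal G,\tilde{\mathcal G})<\frac{B\epsilon}{1-\epsilon}.
$$
*For continuous $f:\mathbb R^n_+\to\mathbb R$, the gap $|\max_{\mathcal G}f-\max_{\tilde{\mathcal G}}f|$ tends to zero with $\epsilon$, uniformly in the choice of the $h_i$. If $f$ is $\lambda$-Lipschitz with $\lambda>0$, the gap is less than $\lambda B\epsilon/(1-\epsilon)$.*

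**Proof.**

*Relative error.* Let $\rho(x)=\max_i\rho_{g_i}(x,u_i)$. By (2.1), $\rho\le1$ on $\mathcal G$, and $x/r\in\mathcal G$ whenever $r>\rho(x)$. Hence $\|x\|_1\le B\rho(x)$ and, as $\mathcal G$ is closed, $\mathcal G=\{\rho\le1\}$.

Rescaling $x\ne0$ to norm $B$ shows that either $h(x)=\rho(x)=\infty$, or both are finite and
$$
|h(x)-\rho(x)|\le S\|x\|_1/B\le S\rho(x).
$$
At the origin, which lies in $\mathcal G$, both functions are finite and hence zero. Therefore
$$
(1-S)\rho\le h\le(1+S)\rho,
$$
which gives the two inclusions.

*Feasible sets.* By (ii), $\tilde{\mathcal G}$ is normal, and by the first inclusion its points have norm at most $B/(1-S)$. It is also closed. If $x^k\in\tilde{\mathcal G}$ tend to $x$ and $0<\alpha<1$, then $\alpha x\le x^k$ for large $k$, so $\alpha h(x)\le1$; now let $\alpha\uparrow1$. The projection formula follows from (i).

The maps $x\mapsto(1-S)x$ from $\tilde{\mathcal G}$ to $\mathcal G$ and $x\mapsto x/(1+S)$ from $\mathcal G$ to $\tilde{\mathcal G}$ move each point by at most
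$$
S\|x\|_1\le \frac{BS}{1-S}<\frac{B\epsilon}{1-\epsilon}.
$$
This bounds $d_H$.

*Optimal values.* Apply these two maps to maximisers of $f$. The gap is then at most the modulus of continuity of $f$ on $\mathcal G\cup\tilde{\mathcal G}$, evaluated at $BS/(1-S)$. This gives the Lipschitz bound. For $\epsilon\le\frac12$, both sets lie in the fixed compact set $\{x\ge0:\|x\|_1\le2B\}$, on which $f$ is uniformly continuous. This gives the convergence claim. ∎
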